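\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Fold}{Fold}

\title{Finding the optimal transport map between two simple polygons is PSPACE-hard, even approximately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The earth mover's distance, and more generally the \(p\)-Wasserstein distance, compares two shapes through the cheapest way of moving the mass of one onto the other. For sets of segments or triangles, a transport plan of nearly optimal cost can be found in time polynomial in \(1/\eps\).

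We show that the optimum itself is intractable already in the plane. For every rational \(p\ge1\), computing the distance between two simple polygons to a given number of bits is PSPACE-complete. For the optimal map (\(p>1\)), hardness needs no high precision: it is PSPACE-hard to approximate the displacement in \(L^p\) with any constant relative error below one, although moving nothing achieves relative error one. For \(p=2\), it is PSPACE-hard to tell whether a given point moves far to the left or far to the right. For two sets of line segments, the distance is \#P-hard under both the \(L_1\) and the Euclidean metric, and a polynomial dependence on \(1/\eps\) is necessary under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
Let \(\mu\) and \(\nu\) be distributions of equal mass in the plane. A \emph{transport plan} is a measure \(\pi\) on pairs of points whose marginals are \(\mu\) and \(\nu\). For an exponent \(p\ge1\), we write
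\[
|\pi|=\int|x-y|^p\dd\pi(x,y),\qquad \C(\mu,\nu)=\min_\pi|\pi|,\qquad d_p(\mu,\nu)=\C(\mu,\nu)^{1/p}.
\]
The metric \(d_p\) is the \(p\)-Wasserstein distance, and \(d_1\) is the earth mover's distance (EMD). When \(p>1\) and \(\mu\) has a density, the optimal plan is unique and is given by a map \(T\), called the Brenier map if \(p=2\)~\cite{brenier,gangbo}.

Van Kreveld, Staals, Vaxman and Vermeulen~\cite{source} studied the EMD for mass spread uniformly over segments, triangles or simplices. They solve one case exactly, namely points to segments under the \(L_1\) metric, and observe that their method appears not to extend to two sets of segments. For the other cases they give approximations in time polynomial in \(1/\eps\). When one set consists of points, the dependence has since been reduced to \(\log(1/\eps)\)~\cite{agarwal}. This raises the question of whether the optimum between two continuous sets in the plane can be computed as well.

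We answer this negatively; see Table~\ref{tab:results}. For two simple polygons with uniform mass, computing \(d_p\) to a given number of bits is PSPACE-complete (Theorem~\ref{thm:cost}). Moreover, it is PSPACE-hard to obtain even a rough picture of the optimal plan: given a vector field \(v\), and the promise that the optimal displacement is close to \(v\) or to \(-v\), it is hard to tell which (Theorem~\ref{thm:map}). So, unless \(\mathrm{P}=\mathrm{PSPACE}\), no efficient algorithm approximates \(T\) a constant factor better than the identity map does (Corollary~\ref{cor:map}). This is consistent with the approximation algorithms, because a plan of nearly optimal cost can be far from the optimal plan. On the line the optimal plan is found by sorting, so dimension two is the lowest in which such results can hold. For segments we prove \#P-hardness (Theorem~\ref{thm:segments}), which explains why the exact algorithm of~\cite{source} does not extend.

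Our approach is to place the mass of one set on the Voronoi diagram of the other, so that each point has two nearest destinations. These choices join up into paths along which mass can be pushed for free. The paths neither branch nor cross, so we cannot wire them into a machine. Instead we fold a bundle of paths, so that it passes through the same few segments exponentially often. With this we first build a mask that blocks any efficiently decidable set of paths. We then use the mask to build a series--parallel network of exponential size, which evaluates a quantified Boolean formula.

\begin{table}[b]
\centering
\begin{tabular}{lll}
\toprule
Objects & Task & Complexity\\
\midrule
Segments to segments & distance to \(b\) bits, \(L_1\) or \(L_2\) & \#P-hard, in PSPACE\\
Segments to segments & \((1+\eps)\)-approximation & needs \(\eps^{-\Omega(1)}\) under ETH\\
Polygon to polygon & distance to \(b\) bits & PSPACE-complete\\
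Polygon to polygon & map, constant relative error \(<1\) (\(p>1\)) & PSPACE-hard\\
Polygon to polygon & image of one point, constant error (\(p=2\)) & PSPACE-hard\\
\bottomrule
\end{tabular}
\caption{Our results. All objects lie in the plane and have the same uniform density.}
\label{tab:results}
\end{table}

\section{Related work}
Between point sets, optimal transport is a minimum cost flow problem, and in fixed dimension the EMD has a near-linear time approximation scheme~\cite{fox}. For a density and \(n\) points, Agarwal et al.~\cite{agarwal} compute the cost and the optimal dual weights within \(\eps\) in \(n^{O(d)}\log(\Delta/\eps)\) time, where \(\Delta\) is the diameter, given an oracle for the mass of simple regions. For two densities there are many numerical methods; see e.g.\ Lindsey and Rubinstein~\cite{lindsey} and Jacobs and L\'eger~\cite{jacobs}.

The closest hardness result is due to Ta\c{s}kesen et al.~\cite{taskesen}. They show that transport from the unit cube to two points is \#P-hard when the dimension is part of the input, by a reduction from the volume of a knapsack polytope. A similar result holds for product distributions~\cite{taskesen2}. The NP-hardness of Wasserstein barycentres~\cite{altschuler} and the conditional quadratic lower bounds for the EMD~\cite{rohatgi} also use growing dimension.

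Several of our ingredients are known from other settings. We use the usual digit encoding of equations as subset sums~\cite{karp}. Formulas have been drawn as series--parallel networks to prove hardness of reachability in grid graphs; see Allender et al.~\cite{allender}. Reif et al.~\cite{reif} prove hardness of ray tracing by sending a beam many times through a few mirrors. Our estimates for ``bars'' are a one-dimensional form of the comparison between \(d_2\) and a negative Sobolev norm~\cite{peyre}. Membership in PSPACE follows from the parallel matching algorithm of Fenner et al.~\cite{fenner}.

\section{Preliminaries}
We fix a rational \(p\ge1\) and write \(c(x,y)=|x-y|^p\), with the Euclidean norm unless stated otherwise. Implicit constants depend only on \(p\), and \(\kappa\) is a sufficiently large such constant. Segments carry their length measure, and triangles and polygons their area measure. Coordinates are rational and given in binary.

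By \emph{computing the distance} we mean the following task: given sets \(P\) and \(S\) of equal mass, and \(b\) in unary, output \(d_p(P,S)\) within \(2^{-b}\). Hardness of this task is meant under polynomial-time Turing reductions. Rescaling the masses or coordinates, or passing between \(d_p\) and \(\C\), changes the required \(b\) only polynomially.

We use the easy direction of duality. If the \emph{slack} \(c(x,y)+\psi(y)-\varphi(x)\) is non-negative, then every plan satisfies
\begin{equation}\label{eq:dual}
|\pi|-\Bigl(\int\varphi\dd\mu-\int\psi\dd\nu\Bigr)=\int\bigl(c(x,y)+\psi(y)-\varphi(x)\bigr)\dd\pi\ \ge0.
\end{equation}
Plans can be composed, and \(|\pi|^{1/p}\) is subadditive under composition~\cite{villani}. A plan of mass \(M\) in a set of diameter \(\Delta\) that moves all but a fraction \(\zeta\) of the mass by at most \(\zeta\) costs at most \(M(\zeta^p+\zeta\Delta^p)\). Together, these facts bound the effect of perturbing an instance.

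For numbers \(a_1,\dots,a_k\), let \(A(a_1,\dots,a_k)\) be the multiset of the \(3^k\) sums \(\sum e_ia_i\) with \(e_i\in\{-1,0,1\}\). It is symmetric about zero.

\begin{lemma}\label{lem:sums}
Let \(F(j,z)\) be a Boolean circuit of size \(m\), where \(j\) is an integer of \(b\ge0\) bits and \(z\) is a possibly empty bit string. In polynomial time we can compute integers \(a_1,\dots,a_k,t_0\) of \(O(m)\) bits, with \(1\le k=O(m)\), such that for \(0\le j<2^b\) the multiplicity of \(t_0+j\) in \(A(a_1,\dots,a_k)\) is the number of \(z\) with \(F(j,z)=1\).
\end{lemma}
\begin{proof}
Assume that all gates are NAND gates. Take a variable for every input, and two variables \(G,G'\) for every gate. Give each variable \(V\) two unknowns in \(\{-1,0,1\}\) and the equation \(e_V+e_{\bar V}=1\), which forces \(e_V\in\{0,1\}\). For a gate \(G\) with inputs \(U,V\), add the equation \(e_U+e_V+2e_G+e_{G'}=3\), and for the output gate add \(e_G=1\). The solutions correspond bijectively to the accepted inputs.

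Write the equations as \(L_i(e)=c_i\), and note that always \(|L_i(e)-c_i|\le8\). Let \(V_0,\dots,V_{b-1}\) be the variables for the bits of \(j\). Define the \(a_i\) and \(t_0\) by
\[
\sum_i e_ia_i=\sum_{i<b}2^ie_{V_i}+2^{b+1}\sum_i9^iL_i(e),\qquad t_0=2^{b+1}\sum_i9^ic_i.
\]
If this sum equals \(t_0+j\), then \(\sum2^ie_{V_i}-j\) is a multiple of \(2^{b+1}\) of smaller absolute value, so it is zero. Reducing repeatedly modulo \(9\) then shows that all equations hold. The converse is immediate.
\end{proof}

\section{From flows to transport plans}\label{sec:devices}
We describe a class of transport problems whose cost, above an explicit baseline, is governed by a flow problem. Let \(0<\eta\le1/2\) be a small rational parameter and put
\[
\delta=(1+\eta)^p-(1-\eta)^p,\qquad\text{so that}\qquad 2\eta\le\delta\le p2^p\eta.
\]

A \emph{device} is a left-to-right sequence of vertical slabs. Each boundary line contains one segment, called a \emph{wall}, which consecutive slabs share. We parametrise a wall by the height above its lower end. The first and last walls are the \emph{ports}; if both have length \(W\), the device has \emph{width} \(W\). Wall lengths are positive integers.

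Each slab contains one or three \emph{links}. A link is a family of \emph{lanes} indexed by \(s\in[0,W]\). A lane has two \emph{feet} \(y^-(s),y^+(s)\), where mass is needed, and two \emph{sites} \(x^-(s),x^+(s)\), where mass is available. We call \(y^\pm(s)\) the \emph{home} of \(x^\pm(s)\), and write \(r(x)\) for the distance from a site to its home.

A \emph{straight} slab has two walls of length \(W\) at the same height. It has one link, whose feet are the points \(s\) of the left and right wall. There are three kinds.
\begin{itemize}
\item In a \emph{plain} slab, the walls are \(20W\) apart and both sites lie midway between the feet.
\item In a \emph{bar}, the walls are \(2\) apart and both sites lie midway between the feet. A bar has a rational \emph{conductance} \(\Lambda\in(0,1]\).
\item In a \emph{toll}, the walls are \(2\) apart and each site lies between the feet, at distance \(1-\eta\) from its home.
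\end{itemize}
A \emph{right turn} is a translate of the slab \([0,2W]\times\mathbb{R}\) with walls \(\{0\}\times[0,3W]\) and \(\{2W\}\times[2W,3W]\), and a \emph{floor} \([0,W]\times\{W\}\). Its three links are given in Figure~\ref{fig:turn}. A \emph{left turn} is a right turn rotated by \(180^\circ\). Every slab adjacent to a turn or a bar will be plain. We write \(\Gamma\) for the union of all walls and floors.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,baseline=(current bounding box.center)]
\draw[very thick] (0,0)--(0,3) (2,2)--(2,3) (0,1)--(1,1);
\draw[thick,dashed] (1,0)--(0,1)--(1,2)--(1,3);
\draw[gray,->] (-0.7,0.4)--(0.6,0.4)--(0.6,1.6)--(-0.7,1.6);
\draw[gray,->] (-0.7,2.4)--(2.7,2.4);
\end{tikzpicture}
\qquad
\begin{tabular}{lll}
\toprule
\(y^-(s)\) & \(x^-(s)=x^+(s)\) & \(y^+(s)\)\\
\midrule
\((0,W-s)\) & \((s,W-s)\) & \((s,W)\)\\
\((s,W)\) & \((s,W+s)\) & \((0,W+s)\)\\
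\((0,2W+s)\) & \((W,2W+s)\) & \((2W,2W+s)\)\\
\bottomrule
\end{tabular}
\caption{A right turn. The walls and floor are solid, the sites are dashed, and some lanes are grey.}
\label{fig:turn}
\end{figure}

Let \(B\ge10\) be an integer, independent of \(\eta\), that bounds the diameter of \(\Gamma\), the sum of \(W\) over all links, and \(1/\Lambda\) for all bars. The \emph{weight} \(w_e\) of a link \(e\) is \(\Lambda/\eta\) in a bar and \(4B\) otherwise. The measure \(\mu\) puts mass \(w_e\dd s\) on each of the two sites of every lane. Sending all this mass home gives a measure \(\nu_0\) on \(\Gamma\), at cost \(C_0=\int r^p\dd\mu\). A \emph{load} is a piecewise linear function \(\ell\) on \(\Gamma\) with integral zero, not necessarily continuous. We view it as a signed density and put \(\nu_\ell=\nu_0-\ell\).

\begin{lemma}\label{lem:nearest}
Every site \(x\) has distance exactly \(r(x)\) to \(\Gamma\). Moreover, let \(0<h<1\), and let \(Z\subset\Gamma\) contain the feet of the first and last lane of every link. If both feet of the lane of \(x\) are farther than \(h\) from \(Z\), then every \(y\in\Gamma\) either lies within \(h\) of one of these feet and on the same wall or floor, or satisfies \(c(x,y)\ge r(x)^p+(h^2/3B)^p\).
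\end{lemma}
\begin{proof}
The \emph{room} of \(x\) is its slab or, in a turn, the part of the slab on its side of the line through the floor. The interior of the room misses \(\Gamma\), so \(y\) lies in one of the two or three closed half-planes outside it. For two of these, the point nearest to \(x\) is a foot \(y'\), and then \(|x-y|^2\ge r(x)^2+|y-y'|^2\). In a turn, the third half-plane has distance \(r(x)+2(W-s)\) from a site of the first two links, and \(r(x)+s\) from a site of the third. This proves the first claim.

If the feet are farther than \(h\) from \(Z\), then \(s\) and \(W-s\) exceed \(h\). So either \(y\) is within \(h\) of a foot, or \(|x-y|^2\ge r(x)^2+h^2\). In the latter case \(|x-y|\ge r(x)+h^2/3B\), which gives the bound on \(c\). In the former case \(y\) is on the same wall or floor as the foot, because a point within \(h\) of another wall or floor is within \(h\) of an endpoint of a floor, and these endpoints are in \(Z\).
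\end{proof}

\subsection{Flows and potentials}
A \emph{flow} assigns to every link \(e\) a function \(f_e(s)\), the flux from \(y^-(s)\) to \(y^+(s)\). It also assigns to every bar a sideways current \(J_e(s)\), which is Lipschitz and vanishes at \(0\) and \(W\). For other links we put \(J_e=0\). It is a flow \emph{for} \(\ell\) if, for almost every \(y\in\Gamma\),
\[
\ell(y)=\sum_{y_e^-(s)=y}\bigl(f_e(s)+J_e'(s)\bigr)-\sum_{y_e^+(s)=y}f_e(s).
\]
Its \emph{price} is \(\sum_{\text{tolls}}\int|f_e|\), and its \emph{resistance} is \(\sum_{\text{bars}}\Lambda_e^{-1}\int J_e^2\).

\begin{lemma}\label{lem:flow}
If a flow for \(\ell\) has \(|f_e|,|J_e|,|J_e'|\le w_e/4\) for all \(e\), then \(\nu_\ell\ge0\) and
\[
\C(\mu,\nu_\ell)\le C_0+\delta\,(\text{price}+\kappa\cdot\text{resistance}).
\]
\end{lemma}
\begin{proof}
Start by sending all mass home. Where \(f_e(s)\ge0\), redirect density \(f_e(s)\) from \(x^-(s)\) to \(y^+(s)\). Elsewhere, redirect \(|f_e(s)|\) from \(x^+(s)\) to \(y^-(s)\). This costs \(\delta\) per unit in a toll and nothing in other links.

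A bar now delivers density \(w_e-f_e\) to its left wall. We change this to \(w_e-f_e-J_e'\) by moving the destinations monotonically along the wall. Both densities lie in \([w_e/2,2w_e]\), and their cumulative functions differ by \(J_e\). The destination \(s\) therefore moves by some \(t\le2|J_e(s)|/w_e\le1\). As \((1+t^2)^{p/2}-1\le2^pt^2\), the extra cost is at most \(2^{p+3}w_e^{-1}\int J_e^2\le\kappa\delta\Lambda_e^{-1}\int J_e^2\). By the flow equation, the resulting plan delivers \(\nu_0-\ell\).
\end{proof}

A \emph{potential} is a function \(u:\Gamma\to[-B,B]\), together with a set \(Z\) as in Lemma~\ref{lem:nearest} of at most \(B\) points, such that:
\begin{itemize}
\item \(u\) is \(B\)-Lipschitz on every wall of a bar, and on every segment of \(\Gamma\) that avoids \(Z\);
\item on each lane with no foot in \(Z\), the values of \(u\) at the two feet are equal, except that in a toll they may differ by at most one.
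\end{itemize}
On both walls of a bar \(e\), a potential is the same function \(u_e(s)\). Its \emph{energy} is \(E(u)=\sum_{\text{bars}}\Lambda_e\int(u_e')^2\).

\begin{lemma}\label{lem:potential}
Let \(0<\theta<1\) and \(\eta\le(\theta/B)^\kappa\). For a potential \(u\), put \(\varphi(x)=\inf_{y\in\Gamma}(c(x,y)+\delta u(y))\). For every load with \(\nu_\ell\ge0\),
\[
\C(\mu,\nu_\ell)\ \ge\ \int\varphi\dd\mu-\delta\int u\dd\nu_\ell\ \ge\ C_0+\delta\Bigl(\int\ell u-\kappa E(u)-\theta\Bigr).
\]
\end{lemma}
\begin{proof}
The first inequality is~\eqref{eq:dual}. For the second, define the \emph{loss} of a site \(x\) with home \(y'\) as \(r(x)^p+\delta u(y')-\varphi(x)\). We must show that the total loss is at most \(\delta(\kappa E(u)+\theta)\). Put \(h=\theta/(136B^3)\). The bound on \(\eta\) gives \(2\delta B\le(h^2/3B)^p\).

First consider sites outside the bars. Suppose that both feet are farther than \(h\) from \(Z\). By Lemma~\ref{lem:nearest}, only points within \(h\) of a foot can improve on the home. There \(u\) differs from its value at that foot by at most \(Bh\). In a toll, switching to the other wall costs at least \(\delta\), which pays for the difference in \(\delta u\) between the feet. So the loss is at most \(\delta Bh\), and these sites have mass at most \(8B^2\).

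The part of \(\Gamma\) within \(h\) of \(Z\) has length at most \(4hB\), and almost every point is a foot of at most two lanes. The remaining sites outside the bars thus have mass at most \(64B^2h\), and each loses at most \(2\delta B\). The total loss outside the bars is at most \(136B^3h\delta=\theta\delta\).

Now consider the sites of lane \(s\) in a bar \(e\). Only points on its two walls with parameter \(s+t\), \(|t|\le1\), can improve on the home, as all other points cost at least \(1/3\) more. Such a point costs at least \(t^2/3\) more, and changes \(u\) by at most \(|t|M(s)\), where \(M\) is the uncentred Hardy--Littlewood maximal function of \(u_e'\). The loss is thus at most \(\frac34\delta^2M(s)^2\). By the maximal inequality \(\int M^2=O(\int(u_e')^2)\)~\cite{stein}, the bar loses \(O(w_e\delta^2\int(u_e')^2)\) in total. This is at most \(\kappa\delta\Lambda_e\int(u_e')^2\).
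\end{proof}

\subsection{Folds and counters}
For a device \(D\) of width \(3W\), let \(\Fold(D)\) be the following device of width \(W\):
\[
\text{plain, left turn, plain, }D\text{, plain, right turn, plain.}
\]
Define three maps from \([0,W]\) to \([0,3W]\) by
\[
\iota_0(s)=s,\qquad\iota_1(s)=2W-s,\qquad\iota_2(s)=2W+s.
\]
The added lanes join the point \(s\) of the new left port to \(\iota_0(s)\) on the left of \(D\). They join \(\iota_0(s)\) to \(\iota_1(s)\) on the right of \(D\), and \(\iota_1(s)\) to \(\iota_2(s)\) on the left of \(D\). Finally, they join \(\iota_2(s)\) on the right of \(D\) to the point \(s\) of the new right port. Crossing \(\Fold(D)\) thus means crossing \(D\) forwards, backwards and forwards again.

Given \(a_1,\dots,a_k\), we define a device with a load, the \emph{counter} \(M_k(W)\). The device \(M_0(W)\) is a toll of width \(W\), and \(M_i(W)=\Fold(M_{i-1}(3W))\). In this step we add the loads \(-a_i,0,a_i\) to the lower, middle and upper third of the left port of \(M_{i-1}(3W)\), and the opposite loads to its right port. The counter has \(O(k)\) slabs.

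Up to finitely many lanes, a counter is a disjoint union of paths of lanes, which we call \emph{strands}. Strand \(s\) joins the points \(s\) of the two ports, and its feet move at unit speed with \(s\). The \emph{offset} of a lane is the sum of the loads at the feet that precede it on its strand.

\begin{lemma}\label{lem:counter}
On every strand of \(M_k(W)\), the loads sum to zero and the offsets of the toll lanes form the multiset \(A(a_1,\dots,a_k)\).
\end{lemma}
\begin{proof}
We use induction, with \(A'=A(a_1,\dots,a_{k-1})\). The three passes through \(M_{k-1}\) start with accumulated load \(-a_k\), \(0\) and \(a_k\), and the total is zero. Reversing a strand of total load zero negates its offsets. The three passes therefore contribute \(A'-a_k\), \(-A'=A'\) and \(A'+a_k\).
\end{proof}

Whenever the loads on each strand sum to zero, the offsets define a flow along the strands. Moreover, if \(u\) drops by \(\sigma_j\) across the \(j\)th toll lane of a strand, and that lane has offset \(F_j\), then summation by parts gives
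\begin{equation}\label{eq:parts}
\sum_{y\text{ on the strand}}\ell(y)u(y)=\sum_jF_j\sigma_j.
\end{equation}

\section{Segments to segments}\label{sec:segments}
We now use a single counter to count the satisfying assignments of a 3-CNF formula with \(m\) clauses. By Lemma~\ref{lem:sums} with \(b=0\), their number is the multiplicity of \(t_0\) in \(A=A(a_1,\dots,a_k)\). With \(N(t)=\sum_{a\in A}|t-a|\), this multiplicity is
\[
\tfrac12\bigl(N(t_0+1)-2N(t_0)+N(t_0-1)\bigr).
\]
For each of these three values of \(t\), take \(M_k(1)\), and add load \(t\) to its left port and \(-t\) to its right port. Call the total load \(\ell\).

\begin{lemma}\label{lem:count}
For suitable \(B=2^{O(m)}\) and \(\eta=2^{-O(m)}\), we have \(N(t)-\frac1{10}\le(\C(\mu,\nu_\ell)-C_0)/\delta\le N(t)\). The same holds under the \(L_1\) metric.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:counter} and the symmetry of \(A\), the offsets form a flow of price \(N(t)\). Let \(u\) be zero on the left port and drop by the sign of the offset at every toll lane. By~\eqref{eq:parts}, \(\int\ell u=N(t)\). The loads, the fluxes, the values of \(u\), its number of discontinuities and the size of \(\Gamma\) are all \(2^{O(m)}\), and we let \(B\) bound them. There are no bars, so Lemmas~\ref{lem:flow} and~\ref{lem:potential} give the claim. The plan of Lemma~\ref{lem:flow} then moves mass only parallel to the axes, and \(L_1\) distances are never shorter than Euclidean ones. Both bounds therefore hold under \(L_1\).
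\end{proof}

It remains to give all segments the same density \(w=4B\). We do this by adding mass to \(\mu\), adding the same mass at its home to \(\nu_0\), and including it in \(C_0\).

First, on every lane of a diagonal link, add \((2\sqrt2-2)w\) to the site whose home is on the wall. All segments of sites now have density \(w\) or \(2w\) per unit length. The measure \(\nu_\ell\) has density \(2w\) on the floors. On each wall it has \(O(1)\) pieces of constant density between \(0\) and \(4w\).

Second, consider a piece \(I\) of density \((5-\alpha)w\), so \(1\le\alpha\le5\), on a wall of length \(W\). This wall borders a plain slab. In that slab, add a slanted segment of density \(w\) and length \(\alpha|I|\) that projects horizontally onto \(I\), with its nearer end at distance one from the wall. The home of each of its points is its projection. The segment stays within \(6W\) of this wall, and at least \(14W\) from the other, so Lemma~\ref{lem:nearest} holds for its points with a single foot. The added mass changes only the numerical constants in the proof of Lemma~\ref{lem:potential}, and in Lemma~\ref{lem:flow} it simply goes home. Hence Lemma~\ref{lem:count} remains true.

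All walls now have density \(5w\). After dividing by \(w\), both measures are sums of \(O(m)\) segments of density one, some of them repeated. We shorten all segments slightly, and separate repeated ones by much smaller parallel shifts. We then move the endpoints by still smaller amounts so that all coordinates and lengths are rational, using the rational parametrisation of the circle. One more tiny segment restores equal total length. Perturbations of size \(2^{-O(m)}\) change the cost by less than \(\delta/10w\).

\begin{theorem}\label{thm:segments}
For every rational \(p\ge1\), computing \(d_p\) between two sets of pairwise disjoint line segments in the plane with equal total length is \#P-hard, under both the \(L_1\) and the Euclidean metric.
\end{theorem}
\begin{proof}
The number \(C_0\) is a sum of \(O(m)\) integrals of \(p\)th powers of affine functions. So \(C_0\) and \(\delta\) can be computed to \(O(m)\) bits in polynomial time. By Lemma~\ref{lem:count}, \(O(m)\) bits of the distance then determine the integer \(N(t)\). Three such values give the number of satisfying assignments.
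\end{proof}

The distance in these instances is \(2^{O(m)}\), so a relative error of \(2^{-O(m)}\) suffices. The Exponential Time Hypothesis (ETH) implies that, for some \(c'>0\), 3-SAT with \(m\) clauses cannot be solved in \(O(2^{c'm})\) time~\cite{ipz}. This gives the following corollary.

\begin{corollary}
Under ETH there is a constant \(c_0>0\) such that no algorithm computes a \((1+\eps)\)-approximation of the EMD between two sets of segments in \(\eps^{-c_0}L^{O(1)}\) time, where \(L\) is the input length. This holds even if the total length is one and an additive term \(\eps\) is allowed.
\end{corollary}

\section{Triangles to triangles}\label{sec:triangles}
Thin triangles can imitate two things that we have not used yet: linear loads and heavy bars. We use them to evaluate a formula
\[
\Phi=\exists X_1\forall Y_1\cdots\exists X_n\forall Y_n\ \Psi,
\]
which is a PSPACE-complete problem~\cite{stockmeyer}. It is convenient to let \(X_i\in\{0,1\}\) and \(Y_i\in\{0,1,2\}\), where \(\Psi\) reads \(2\) as \(1\). We fix a rational accuracy \(0<\theta\le10^{-4}\).

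Let \(q\) be the largest power of \(1/4\) with \(\kappa\,200^n\sqrt q\le\theta\), and put \(\rho_i=q^{i+1}\). We represent each assignment to \(X_1,Y_1,\dots,X_i,Y_i\) by a closed interval of length \(\rho_i\) in \([0,3^i]\), a \emph{channel} of level \(i\). The \emph{root} channel, of level zero, is centred at \(1/2\). A channel of level \(i<n\) has two \emph{slots}, one for each value of \(X_{i+1}\); these are the subintervals of length \(\rho_{i+1}\) at its ends. The \emph{children} of a slot are its images under \(\iota_0,\iota_1,\iota_2\) with \(W=3^i\), one for each value of \(Y_{i+1}\). They are the channels of level \(i+1\).

A channel of level \(n\) is \emph{true} if its assignment satisfies \(\Psi\). Any other channel is true if it has a slot with three true children. The root is thus true if and only if \(\Phi\) is. By induction, all channels stay at least \(1/4\) away from the integers, and the \(2\cdot6^i\) slots of the channels of level \(i\) are at least \(\rho_i/2\) apart. By undoing the maps \(\iota_j\), we can find the channel of level \(n\) containing a given point, if any, in polynomial time.

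\subsection{The mask}
We first build a device of width \(3^n\) that lets flow pass freely through the true channels of level \(n\), and charges for it elsewhere. Let \(U\) be the union of these channels. Choose a power \(\xi\) of \(1/2\), with polynomially many bits, such that \(\xi\le\rho_n/2\) and \(\tau=8\xi/\rho_n^2\) satisfies \(2\tau3^n\le\theta\). The endpoints of all channels are multiples of \(\xi\).

Apply Lemma~\ref{lem:sums}, with \(2^b>3^n/\xi\), to a circuit that accepts \(j\) if \(j\xi\) is not in the interior of \(U\). Put
\[
A=A(\tau a_1,\dots,\tau a_k),\qquad g(s)=\tau(t_0+s/\xi).
\]
The \emph{mask} consists of two consecutive counters of width \(3^n\) for \(\tau a_1,\dots,\tau a_k\). We add the loads \(g\), \(-2g\) and \(g\) to its left port, the shared wall and its right port. From now on, \(\ell\) is the total load of the mask, and the \emph{base flow} is the flow given by its offsets. By Lemma~\ref{lem:counter} and the symmetry of \(A\), the toll lanes of strand \(s\) come in pairs with offsets \(\pm(g(s)-a)\), one pair for each \(a\in A\). The base flow therefore has price
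\[
\beta=2\int_0^{3^n}\sum_{a\in A}|g(s)-a|\dd s.
\]
We will never need to compute \(\beta\). In the next three lemmas \(B\) is assumed large enough; we fix it in Section~\ref{sec:ring}.

\begin{lemma}\label{lem:mask}
\begin{enumerate}
\item[(a)] Let \(f\) be supported on the middle halves of the true channels of level \(n\), with \(|f|\le2/\rho_n\). Adding flux \(f(s)\) along every strand \(s\) of the base flow does not change its price.
\item[(b)] Let \(u_L,u_R:[0,3^n]\to[0,2]\) be Lipschitz functions that agree on \(U\). There is a potential on the mask with these values on the ports and \(\int\ell u\ge\beta-\theta\). If \(u_L=u_R\), we can achieve \(\int\ell u=\beta\).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every \(a\in A\) has the form \(\tau(t_0+j)\) for an integer \(j\) with \(j\xi\) outside the interior of \(U\). On the support of \(f\), this gives \(|g(s)-a|\ge\tau\rho_n/4\xi=2/\rho_n\). The claim follows because \(|f+F|+|f-F|=2|F|\) whenever \(|f|\le|F|\).

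(b) On strand \(s\), start at \(u_L(s)\) and let \(u\) drop by the sign of the offset at each toll lane. The drops cancel in pairs, and~\eqref{eq:parts} gives \(\int\ell u=\beta\). It remains to correct the strands on which \(d=u_L(s)-u_R(s)\) is not zero. Here \(s\notin U\), so the circuit accepts \(j=\lfloor s/\xi\rfloor\). For \(s\) not a multiple of \(\xi\), there is thus a pair of toll lanes, depending only on \(j\), with offsets \(F\) and \(-F\), where \(0<F<\tau\). Change their drops to \(1-\max(-d,0)\) and \(-1+\max(d,0)\). These lie in \([-1,1]\) and sum to \(d\), and the sum~\eqref{eq:parts} decreases by at most \(2\tau\). The total decrease is at most \(2\tau3^n\le\theta\). All values are Lipschitz in \(s\) between consecutive multiples of \(\xi\).
\end{proof}

\subsection{Evaluating the formula}
Let \(D_n\) be the mask. For \(i=n-1,\dots,0\), let \(D_i\) be the following device of width \(3^i\):
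\[
\text{bar, }\Fold(D_{i+1})\text{, bar,}
\]
where both bars have conductance \(\Lambda_i=q^{i+1/2}\). The fold sends flow through all three children of a slot. The bars let the flow choose a slot, since \(\Lambda_i\) is much larger than the length of a channel of level \(i\). They do not let it escape to another channel, since \(\Lambda_i\) is much smaller than the distance between such channels. The next two lemmas make this precise.

\begin{lemma}\label{lem:true}
Suppose that \(\Phi\) is true. Let \(\omega_L\) and \(\omega_R\) be piecewise constant probability densities on the root channel of the left and right port of \(D_0\). There is a flow for \(\ell+\omega_L-\omega_R\) with price \(\beta\) and resistance at most \(\theta/\kappa\).
\end{lemma}
\begin{proof}
We recursively route one unit through \(D_i\), from a given density \(\omega\) on a true channel of level \(i\) to a given density \(\omega'\) on the same channel. For \(i<n\), choose a slot with three true children, and let \(\omega^*\) be the uniform probability density on its middle half. In the left bar, set \(f=\omega^*\) and \(J'=\omega-\omega^*\). In the right bar, set \(f=\omega'\) and \(J'=\omega^*-\omega'\). In between, carry \(\omega^*\) along the lanes of the fold, and route its three images through \(D_{i+1}\) recursively, negating the second of these flows. For \(i=n\), both densities are uniform on the middle half of the channel, and we follow the strands.

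This uses \(3^i\) distinct channels of level \(i\). In each bar of that level, \(|J|\le1\) on these channels and \(J=0\) elsewhere. The resistance is therefore at most \(\sum_{i<n}2\cdot3^i\rho_i/\Lambda_i\le3^n\sqrt q\). Finally, add the base flow and apply Lemma~\ref{lem:mask}(a).
\end{proof}

\begin{lemma}\label{lem:false}
Suppose that \(\Phi\) is false. There is a potential on \(D_0\) that equals \(2\) on the left port and \(0\) on the right port, with \(\int\ell u\ge\beta-\theta\) and \(E(u)\le\theta/\kappa\).
\end{lemma}
\begin{proof}
We define \(u\) from the outside in. The invariant is that its values \(u_L,u_R\) on the ports of \(D_i\) are Lipschitz functions into \([0,2]\) that agree on all true channels of level \(i\). This holds for \(i=0\), because the root is false.

Given \(u_L,u_R\) at level \(i<n\), choose for every slot an index \(Y\in\{0,1,2\}\) of a false child, or any index if there is none. For \(j=1,2\), let \(\chi_j\) equal \(0\) on that slot if \(j\le Y\), and \(1\) otherwise. Also set \(\chi_j(0)=1\) and \(\chi_j(3^i)=0\), and interpolate linearly. Put
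\[
u_0=u_L,\qquad u_j=(1-\chi_j)u_L+\chi_ju_R\quad(j=1,2),\qquad u_3=u_R.
\]
On the left port of \(D_{i+1}\), give the points \(\iota_0(s),\iota_1(s),\iota_2(s)\) the values \(u_0(s),u_2(s),u_2(s)\). On its right port, give them \(u_1(s),u_1(s),u_3(s)\). Points joined by lanes of the bars and the fold now have equal values, so \(u\) extends along these lanes. The new port functions are continuous where the thirds meet, because \(u_2(3^i)=u_0(3^i)\) and \(u_1(0)=u_3(0)\).

On child \(j\) of a slot, the two ports carry \(u_j\) and \(u_{j+1}\), in some order. These agree on the slot if \(j\ne Y\). If child \(Y\) is true, then all three children are true, and so is the channel containing the slot. In that case \(u_L=u_R\) on the slot, and all four functions agree. This proves the invariant. At level \(n\) we apply Lemma~\ref{lem:mask}(b).

It remains to bound the energy. Let \(E_i=\int\bigl((u_L')^2+(u_R')^2\bigr)\) at level \(i\), so \(E_0=0\). Each \(\chi_j\) changes on at most \(3\cdot6^i\) intervals, each of length at least \(\rho_i/2\). Hence \(\int(\chi_j')^2\le6^{i+1}/\rho_i\). As \((u_j')^2\le2(u_L')^2+2(u_R')^2+8(\chi_j')^2\), we obtain
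\[
E_{i+1}=E_i+2\int(u_1')^2+2\int(u_2')^2\le9E_i+32\,(6/q)^{i+1}.
\]
By induction \(E_i\le(200/q)^i\), so \(E(u)=\sum_{i<n}\Lambda_iE_i\le200^n\sqrt q\).
\end{proof}

\subsection{Closing the ring}\label{sec:ring}
We now make the truth of \(\Phi\) visible in the optimal plan. To this end we insert \(D_0\) in a large cycle of points that can be matched in two ways. One matching is slightly cheaper, but needs one unit of flow through \(D_0\).

The device \(D_0\) has polynomially many slabs. Its diameter, the loads, the base flow, \(\beta\), \(1/\rho_n\) and \(1/\xi\) are at most exponential in a polynomial in the length of \(\Phi\). So are the values, Lipschitz constants and numbers of discontinuities of our potentials. None of these bounds depends on \(\eta\). We fix \(B\), with polynomially many bits, that is at least ten times each of them. The flow of Lemma~\ref{lem:true} then has \(|f|,|J|,|J'|\le B\), except that \(|f|\) and \(|J'|\) may reach the maximum of \(\omega_L\) and \(\omega_R\) in the two outermost bars.

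Next, let \(H\) be a sufficiently large constant power of \(\lceil B/\theta\rceil\), and let \(\eta\) be a power of \(1/2\) within a factor two of \(H^{1/2-p}\). Let \(\omega_L\) and \(\omega_R\) be uniform probability densities on intervals of length \(\lambda=4\eta/\Lambda_0\) at the centres of the ports. For large \(H\), these intervals lie in the root channel, and Lemmas~\ref{lem:flow} and~\ref{lem:potential} apply to our flows and potentials. Moreover,
\begin{equation}\label{eq:scales}
C_0=O(B^{p+2}H^{-1/2})\cdot H^p,\qquad H^{p-2}\lambda^2=O(B^2H^{-3/2})\cdot\delta.
\end{equation}

Let \(z_0\) and \(z_5\) be the midpoints of the left and right port, with \(z_0\) at the origin, and put
\[
z_1=z_0-(2H,0),\qquad z_2=(-2H,3H),\qquad z_3=(2H,3H),\qquad z_4=z_5+(2H,0).
\]
For \(i=1,\dots,5\), let \(o_i\) be the midpoint of \(z_{i-1}z_i\). Then shift \(o_1\) towards \(z_0\) by a rational amount, found by bisection, such that
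\[
\delta'=c(o_1,z_1)-c(o_1,z_0)\in[\delta/2,\,3\delta/2].
\]
Let \(\mu^+\) be \(\mu\) plus unit masses at \(o_1,\dots,o_5\), and let \(\nu^+\) be \(\nu_\ell+\omega_R\) plus unit masses at \(z_1,\dots,z_4\). Put \(R=\sum_ic(o_i,z_{i-1})\). When we say that mass is sent to \(z_0\) or \(z_5\), we mean that it is sent to any point of the corresponding port.

\begin{lemma}\label{lem:ring}
Let \(G=\C(\mu^+,\nu^+)-\C(\mu,\nu_\ell)-R\), and let \(\pi\) be a plan from \(\mu^+\) to \(\nu^+\) whose cost is within \(\theta\delta\) of the optimum.
\begin{itemize}
\item If \(\Phi\) is true, then \(G\le3\theta\delta\), and \(\pi\) sends at least \(1-50\theta\) from each \(o_i\) to \(z_{i-1}\).
\item If \(\Phi\) is false, then \(G\ge(\frac12-3\theta)\delta\), and \(\pi\) sends at least \(1-50\theta\) from each \(o_i\) to \(z_i\).
\end{itemize}
\end{lemma}
\begin{proof}
Let \(u^0\) be the potential of Lemma~\ref{lem:mask}(b) for \(u_L=u_R=0\), extended by zero to all of \(D_0\). It has no energy. Together with the base flow, it shows that
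\begin{equation}\label{eq:reference}
C_0+\delta(\beta-\theta)\le\C(\mu,\nu_\ell)\le C_0+\delta\beta.
\end{equation}

We first bound \(\C(\mu^+,\nu^+)\) from above. Spreading the mass of \(o_1\) over \(\omega_L\), or that of \(o_5\) over \(\omega_R\), costs \(O(H^{p-2}\lambda^2)\) more than sending it to the midpoint of the port. By~\eqref{eq:scales} this is at most \(\theta\delta\). If \(\Phi\) is true, send \(o_1\) to \(\omega_L\) and every other \(o_i\) to \(z_{i-1}\). The remaining demand is \(\nu_{\ell+\omega_L-\omega_R}\), so Lemmas~\ref{lem:flow} and~\ref{lem:true} give total cost at most \(C_0+R+\delta(\beta+2\theta)\). If \(\Phi\) is false, send \(o_5\) to \(\omega_R\) and every other \(o_i\) to \(z_i\). With the base flow, the total cost is at most \(C_0+R+\delta'+\delta(\beta+\theta)\).

For the lower bound, let \(u=u^0\) if \(\Phi\) is true, and take \(u\) from Lemma~\ref{lem:false} otherwise. Set \(u=0\) at \(z_1,\dots,z_4\), and let \(\varphi(x)\) be the infimum of \(c(x,y)+\delta u(y)\) over \(y\in\Gamma\cup\{z_1,\dots,z_4\}\). The new points are far from \(D_0\). They do not change \(\varphi\) at its sites, and have slack at least one with each of them.

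For \(o_i\), every destination other than \(z_{i-1}\) and \(z_i\) is farther away than \(z_{i-1}\) by at least \(2\), and so has slack at least one. Indeed, \(o_1\) and \(o_5\) face the ports, and the rest of \(\Gamma\) lies at least \(2\) behind these. In all other cases, the coordinates show that the difference is at least \(H/2\). It follows that \(\varphi(o_i)=c(o_i,z_{i-1})\), with one exception. If \(\Phi\) is false, then \(u=2\) on the left port, so \(\varphi(o_1)=c(o_1,z_0)+\delta'\). Since \(u\) vanishes on the support of \(\nu^+-\nu_\ell\), Lemma~\ref{lem:potential} gives
\[
\int\varphi\dd\mu^+-\delta\int u\dd\nu^+\ \ge\
\begin{cases}
C_0+R+\delta(\beta-\theta)&\text{if \(\Phi\) is true,}\\
C_0+R+\delta'+\delta(\beta-3\theta)&\text{if \(\Phi\) is false.}
\end{cases}
\]
Together with the upper bounds and~\eqref{eq:reference}, this proves the claims on \(G\).

By~\eqref{eq:dual}, the total slack of \(\pi\) is at most \(5\theta\delta\). Pairs with slack at least \(\delta/2\) therefore carry mass at most \(10\theta\). If \(\Phi\) is true, \((o_1,z_1)\) is such a pair. So \(o_1\) sends at least \(1-10\theta\) to \(z_0\), and \(z_1\) receives at least \(1-10\theta\) from \(o_2\). Then \(z_2\) receives at least \(1-20\theta\) from \(o_3\), and so on around the ring. If \(\Phi\) is false, sending \(o_1\) to \(z_0\) has slack at least \(2\delta-\delta'\ge\delta/2\). So \(o_1\) sends at least \(1-10\theta\) to \(z_1\). Then \(o_2\) sends at least \(1-20\theta\) to \(z_2\), and so on.
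\end{proof}

\subsection{Simple polygons}
We now replace our measures by uniform ones. For polygons \(P\) and \(S\) replacing a given pair of measures, let \(\hat P\) and \(\hat S\) denote their area measures, rescaled to the mass of that pair.

\begin{lemma}\label{lem:polygons}
Given \(\zeta>0\), we can construct, in time polynomial in the length of \(\Phi\) and \(\log(1/\zeta)\), simple polygons \(P\) and \(S\) of equal area with the following properties. There are plans of cost at most \(\zeta\) from \(\mu^+\) to \(\hat P\) and from \(\nu^+\) to \(\hat S\). Each \(o_i\) is the centre of an axis-parallel square \(Q_i\subset P\), of side at most \(\zeta\) and with \(\hat P(Q_i)\le1+\zeta\), into which the first plan sends at least \(1-\zeta\) of its mass. Apart from the squares, the same holds for the pair \(\mu,\nu_\ell\).
\end{lemma}
\begin{proof}
Each measure consists of unit point masses and polynomially many segments, on each of which the density is positive and linear, with rational coefficients in the parameter \(s\). Shorten the segments slightly, so that they are disjoint. For a much smaller rational \(\sigma\), replace each point by a square of side \(\sigma\). Replace each segment by a trapezoid whose horizontal cross-sections (vertical ones, for a floor) have length \(\sigma^2\) times the density. This gives disjoint convex polygons.

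For each measure, triangulate the part of the convex hull outside these polygons, and choose edges that join the polygons in a tree. The union of the polygons and the chosen edges is contractible, so its Minkowski sum with a small enough square is a simple polygon. Polynomially many bits suffice for this square, as all non-zero angles and distances between features are at least inverse exponential. We also take it so small that the added area is negligible compared to \(\sigma^2\).

The two areas now have a rational ratio very close to one, and we stretch \(S\) horizontally to make them equal. After rescaling, every step moves all but an arbitrarily small fraction of the mass by an arbitrarily small distance, and the number of bits needed is polynomial in the input length and the logarithm of the accuracy. This gives the required plans.
\end{proof}

\begin{theorem}\label{thm:map}
Fix a rational \(p\ge1\) and \(\gamma>0\). From a quantified Boolean formula \(\Phi\), we can construct in polynomial time simple polygons \(P,S\subset[0,1]^2\) of equal area, and a vector field \(v\) that is constant on each of five squares in \(P\) and zero elsewhere, with the following property. Let \(\varsigma=1\) if \(\Phi\) is true and \(\varsigma=-1\) otherwise. Then every optimal plan \(\pi\) from \(P\) to \(S\) satisfies
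\[
\Bigl(\int|y-x-\varsigma v(x)|^p\dd\pi\Bigr)^{1/p}\le\gamma\,d_p(P,S).
\]
For \(p=2\) we also obtain a point \(o\) in the interior of \(P\) such that, on a neighbourhood of \(o\), the Brenier map moves all mass at least \(1/5\) to the left if \(\Phi\) is true, and at least \(1/5\) to the right if \(\Phi\) is false.
\end{theorem}
\begin{proof}
Take \(P\) and \(S\) from Lemma~\ref{lem:polygons}, and let \(v=z_{i-1}-o_i\) on \(Q_i\). The polygons fit in a box of width \(5H\) and height \(4H\), and we scale by \(1/5H\) at the end. Let \(\pi\) be optimal from \(\hat P\) to \(\hat S\). Composing it with the two plans of the lemma gives a plan from \(\mu^+\) to \(\nu^+\) of cost at most \((d_p(\mu^+,\nu^+)+4\zeta^{1/p})^p\). For a suitable \(\zeta\le\theta\) with polynomially many bits, this is within \(\theta\delta\) of the optimum.

Call a pair \((x,y)\) \emph{good} if \(x\) is in some \(Q_i\), and \(y\) is within distance \(2\) of the point \(z_{i-1}\) (if \(\Phi\) is true) or \(z_i\) (if \(\Phi\) is false). The plan between \(\nu^+\) and \(\hat S\) moves mass at most \(\zeta\) farther than one. By Lemma~\ref{lem:ring}, good pairs therefore carry at least \(1-52\theta\) of the mass of each \(Q_i\), and other pairs at most \(53\theta\).

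On good pairs, \(|y-x-\varsigma v(x)|=O(1)\). As \(|v|\ge H-1\) on the squares, good pairs cost at least \((1-O(\theta))R\) in total. By~\eqref{eq:scales} and the upper bounds in the proof of Lemma~\ref{lem:ring}, \(|\pi|\le(1+O(\theta))R\). So on the remaining pairs, the integrals of both \(|y-x|^p\) and \(|v(x)|^p\) are \(O(\theta)R\). Altogether \(\int|y-x-\varsigma v|^p\dd\pi=O(\theta)|\pi|\), and we choose \(\theta\) small enough in terms of \(\gamma\).

Now let \(p=2\), and let \(o=o_3=(0,3H)\). Suppose that \(\Phi\) is true; the other case is symmetric. Let \(\sigma\) be the side of \(Q_3\). The rectangle \(o+[\sigma/4,\sigma/2]\times[-\sigma/40,\sigma/40]\) is a fraction \(1/80\) of \(Q_3\). As \(\theta\le10^{-4}\), it contains the first point of a good pair \((x',y')\) in the support of \(\pi\). Let \((x,y)\) be any pair in the support with \(x\in o+[-\sigma/40,\sigma/40]^2\). The support of an optimal plan is monotone~\cite{villani}, that is, \(\langle x'-x,y'-y\rangle\ge0\). The vector \(x'-x\) points to the right, with slope at most \(2/9\) in absolute value. Hence the first coordinate of \(y\) exceeds that of \(y'\) by at most \(\frac29\cdot4H\). It is thus at most \(-\frac{10}{9}H+2\), so \(y\) lies at least \(H\) to the left of \(x\).
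\end{proof}

Let \(\|\cdot\|\) be the norm of \(L^p(P)\). For \(p>1\), the optimal map has \(\|T-\id\|=d_p(P,S)\). The following corollary shows that the approximation \(\id\) cannot be improved by any constant factor. It applies to every output format that can be integrated over a square in polynomial time, such as an explicit piecewise affine map.

\begin{corollary}\label{cor:map}
For every rational \(p>1\) and every \(\gamma\in(0,1)\), it is PSPACE-hard to compute, given two simple polygons of equal area, a map \(T'\) with \(\|T'-T\|\le(1-\gamma)\|T-\id\|\).
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:map} with \(\gamma/3\). Then \(\|v\|\ge(1-\gamma/3)d_p(P,S)\), and
\[
\|T'-\id-\varsigma v\|\le(1-2\gamma/3)\,d_p(P,S)\le(1-\gamma/3)\|v\|.
\]
By H\"older's inequality, \(\varsigma\int\langle T'-\id,|v|^{p-2}v\rangle\ge\frac\gamma3\|v\|^p\), where the integral is over the five squares. Its sign therefore decides \(\Phi\).
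\end{proof}

\subsection{Space analysis}
To determine the complexity of the distance, we still need an upper bound.

\begin{lemma}\label{lem:space}
In any fixed dimension, \(d_p\) between two sets of segments, triangles or simplices can be computed in polynomial space, under the \(L_1\) or the Euclidean metric.
\end{lemma}
\begin{proof}
Normalise the masses to one. Polynomially many rounds of barycentric subdivision cut each object into pieces of equal mass and exponentially small diameter. For a much larger \(N\), still with polynomially many bits, replace each piece of mass \(M\) by between \(NM-2\) and \(NM\) points of mass \(1/N\) at one of its vertices. Use the same number for all pieces of an object, and fill each set up to \(N\) points at an input vertex. This changes the distance by less than the allowed error, and the \(i\)th point can be computed in polynomial time.

After rounding the costs, we have an assignment problem on \(2N\) points with integer weights polynomial in \(N\). Minimum-weight bipartite perfect matching with such weights has uniform circuits of quasi-polynomial size and depth \(O(\log^2N)\)~\cite[Section~5.2]{fenner}. We evaluate these depth-first, recomputing input bits when needed, and sum the weights of the matching. This takes \(\log^{O(1)}N\) space.
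\end{proof}

\begin{theorem}\label{thm:cost}
For every rational \(p\ge1\), computing \(d_p\) between two sets of triangles in the plane is PSPACE-complete, even if each set triangulates a simple polygon.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:space}. By Lemma~\ref{lem:polygons}, two distance computations between simple polygons give \(\C(\mu^+,\nu^+)\) and \(\C(\mu,\nu_\ell)\) within \(\theta\delta\). We can compute \(R\) and \(\delta\) to the same accuracy in polynomial time. By Lemma~\ref{lem:ring}, this decides \(\Phi\).
\end{proof}

The EMD depends only on the difference of the two measures, and is homogeneous in it~\cite{villani}. For \(P,S\subset[0,1]^2\), the EMD between the densities \(1\) and \(1+\gamma(\mathbf{1}_S-\mathbf{1}_P)\) on the square is therefore \(\gamma\,d_1(P,S)\). This gives the following corollary.

\begin{corollary}
For every rational \(\gamma\in(0,1)\), it is PSPACE-hard to compute the EMD between the uniform distribution on the unit square and a piecewise constant density on that square with values in \([1-\gamma,1+\gamma]\).
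\end{corollary}

\section{Higher dimensions}
For fixed \(d>2\), replace \(P\) and \(S\) by their products with \([0,1]^{d-2}\), and triangulate these. Any plan between the products projects to a plan between the polygons. The projection is strictly cheaper unless the plan leaves the last \(d-2\) coordinates unchanged. Conversely, every planar plan lifts to one of the same cost. The distance and the optimal displacements are therefore those of the planar instance.

\begin{corollary}
For every fixed \(d\ge2\), computing \(d_p\) between two sets of \(d\)-dimensional simplices in \(\mathbb{R}^d\) is PSPACE-complete, and Corollary~\ref{cor:map} holds for such sets.
\end{corollary}

\section{Conclusion}
We have shown that optimal transport between two uniform shapes becomes intractable as soon as we pass from the line to the plane. The distance is PSPACE-complete at high precision, and the optimal map is PSPACE-hard at every non-trivial constant relative error.

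Two questions remain open. For segments of equal density, we place the problem only between \#P-hardness and PSPACE, because our mask needs linearly varying densities. Furthermore, our polygons have exponentially thin parts, and the five squares that account for nearly all of the cost hold an exponentially small fraction of the mass. We do not know whether the problem stays hard for polygons with vertices on a grid of polynomial size.

\end{document}
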